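# The Optimal Convergence Rate of Doubly Distributed Learning with Sampled Features and Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Klabjan proved an $O(1/T)$ rate for training a strongly convex linear model when each iteration uses a random set of observations and a random set of features. Their proof needs bounded gradients or iterates, and their feature sample must eventually contain every feature. We determine the best possible rate under such sampling, up to one logarithmic factor. Let the data form a $P\times Q$ grid of blocks, of which a random $\mathfrak d\times\mathfrak b$ subgrid is available in each iteration, and let the condition number be $\kappa\ge2\sqrt P$. The worst-case number of iterations per digit of accuracy is then
$$\tilde\Theta\Big(\frac Q{\mathfrak b}\sqrt\kappa\,\Big(1+\frac{P^{3/4}}{\mathfrak d}\Big)\Big).$$
Our algorithm attains this rate from the start for quadratic losses, and after a finite initial phase for losses that are twice differentiable at the solution. The individual losses may be non-convex. The rate improves on accelerated doubly stochastic methods by a factor of up to $P^{1/4}$. The lower bound covers all randomized algorithms that access the blocks through matrix-vector products. When $Q/\mathfrak b$ is at least logarithmic in $P$, it holds even for least squares.

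**Keywords.** optimization, doubly distributed data, feature sampling, acceleration, lower bounds

## 1 Introduction

When a dataset is split across both observations and features, no machine can form an inner product $x_i\omega$ by itself. Sampling observations then gives an unbiased gradient, but sampling features does not, because the truncated inner product enters the loss. It is therefore not clear how fast a method can converge if it samples both.

Fang and Klabjan (2018) introduced this kind of sampling with their algorithm SODDA. With a diminishing learning rate they obtain almost sure convergence and an expected error of $O(1/T)$, assuming bounded gradients or bounded iterates. Their condition on the feature sample forces it to be the full feature set for all large $T$. With a constant learning rate they reach only a neighborhood of the solution, unless all observations and complete inner products are used.

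For convex losses, primal-dual methods such as DSCOVR (Xiao et al., 2019) converge linearly under double sampling. In the worst case, however, their guarantees require $\sqrt\kappa$ epochs per digit of accuracy, which is no better than accelerated gradient descent.

We show that $\sqrt\kappa/P^{1/4}$ epochs suffice, and that this is optimal up to a logarithm. Our algorithm keeps a running, unbiased estimate of every inner product. These estimates are individually poor, but their errors are nearly uncorrelated across observation partitions and largely cancel in the gradient. Our contributions are as follows.

- We prove linear convergence to the exact solution for all fixed sample sizes, using only smoothness and strong convexity (Theorem 1).
- We prove a faster rate when the losses are twice differentiable at the solution (Theorem 2). It improves polynomially on the best bounds we know under double sampling, even for least squares.
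- We show that this rate is optimal up to a factor $O(\log 2PQ)$, for every pair of sample sizes (Theorem 3).
- We show that under substantial feature sampling, convexity of the losses does not help (Theorem 4). The dependence on $P$ becomes $P^{3/4}$, whereas it is $P^{1/2}$ without feature sampling.

Section 2 discusses earlier work. Section 3 describes the model and the algorithm, Section 4 states the results, and Section 5 compares the rates. The proofs are in the appendix.

## 2 Related Work

***Methods that sample observations:*** For a sum of $P$ smooth convex functions, $P+\sqrt{P\kappa}$ component gradients per digit suffice and are essentially necessary (Allen-Zhu, 2017; Woodworth and Srebro, 2016). If only the sum is convex, the count becomes $P+P^{3/4}\sqrt\kappa$ (Garber et al., 2016; Allen-Zhu, 2018). Zhou and Gu (2019) give a corresponding lower bound for linear-span methods. The exponent $3/4$ is thus known in that setting, where every inner product is exact. We show that it can be attained with sampled features, and that it is then unavoidable for convex losses too.

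***Methods that sample features:*** Hazan and Koren (2012) build unbiased least-squares gradients from a few features of each observation and obtain sublinear rates. Gupta and Sidford (2018) and Carmon et al. (2020) obtain linear rates for regression. They choose entries according to their magnitudes, which is not possible when the sample is drawn uniformly.

***Methods for distributed observations and features:*** SODDA extends RADiSA (Nathan and Klabjan, 2017). The closest results to ours are the accelerated saddle-point methods of Balamurugan and Bach (2016) and Xiao et al. (2019). Later finite-sum methods for variational inequalities also apply (Alacaoglu and Malitsky, 2022; Diakonikolas, 2024). All of these need convex losses. Under uniform sampling their bounds are governed by the larger of a row and a column condition number. We replace the column condition number by the geometric mean of the two.

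***Techniques:*** Our recursive estimate of the inner products is in the spirit of SARAH (Nguyen et al., 2017). Accelerating an approximate regularized solver is the idea of Catalyst (Lin et al., 2015). Lemma 2 is the strong-growth acceleration theorem of Vaswani et al. (2019), which we reprove for completeness.

The lower bounds use the tridiagonal quadratic of Nesterov (2004) and count stages of progress as Arjevani and Shamir (2015) do. They also use the creation operators of free probability (Voiculescu et al., 1992). Random rotations reduce general algorithms to span algorithms, as in Woodworth and Srebro (2016) and Chewi et al. (2023).

## 3 Algorithm

Given observations $x_i^T\in\mathbb R^d$, the problem is
$$\min_{\omega\in\mathbb R^d}F(\omega):=\frac1N\sum_{i=1}^Nf_i(x_i\omega).\tag{1}$$
The observations are split into $P$ partitions of size $n=N/P$, and the features into $Q$ partitions. The resulting blocks are denoted by $x^{p,q}$.

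Each **iteration** independently draws a uniform set $\mathcal D$ of $\mathfrak d$ observation partitions and an independent uniform set $\mathcal B$ of $\mathfrak b$ feature partitions. It has two phases.

1. In the *forward phase*, each block in $\mathcal D\times\mathcal B$ multiplies one vector by $x^{p,q}$.
2. In the *transposed phase*, each such block multiplies one vector by $(x^{p,q})^T$.

The losses are known, and there is no other access to the data. An *epoch* is $\mathcal E=PQ/(\mathfrak b\mathfrak d)$ iterations, during which each block is drawn once on average.

Taking $P=N$ and $Q=d$ gives SODDA's sampling of individual observations and features. SODDA also draws a subset of its feature sample for the gradient coordinates. If we take that subset as $\mathcal B$, we use no entry that SODDA does not use.

We group iterations into two operations, each of which uses products of one kind only.

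- A **pass** lasts until every block has been drawn. It computes one exact product with the data matrix or its transpose. A value of $F$ takes one pass, and a gradient takes two.
- A **sweep** lasts until every feature partition has been drawn. It uses partition $q$ only in the first iteration in which $q\in\mathcal B$. We write $\mathcal D(q)$ for the observation sample of that iteration.

At a point $\omega$, put $h_i=\|x_i\|\,\|\nabla F(\omega)\|/L$, where $L$ is the smoothness constant of Section 4. Define
$$s_i=\frac{f_i'(x_i\omega+h_i)-f_i'(x_i\omega)}{h_i},\qquad H(\omega)=\frac1N\sum_is_i\,x_i^Tx_i,\tag{2}$$
with $s_i=0$ if $h_i=0$. Only the slopes $s_i$ are stored, and $s^p$ denotes those of partition $p$. Algorithm 1 uses sweeps to apply a rough regularized inverse of $H=H(\omega)$ to a vector. Its parameters are given in (3) below.

**Algorithm 1: Direction$(g)$**

1. Set $w_0=v_0=0\in\mathbb R^d$ and $u=0\in\mathbb R^N$.
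2. For $j=0,\dots,B-2$:
   - In a transposed sweep, compute $\hat g_q=\frac P{\mathfrak dN}\sum_{p\in\mathcal D(q)}(x^{p,q})^T\operatorname{diag}(s^p)u_p$ for every $q$.
   - Set $v_{j+1}=v_j+\eta(g-\hat g)$ and $w_{j+1}=w_j+v_{j+1}$.
   - In a new, forward sweep, add $\frac P{\mathfrak d}x^{p,q}(v_{j+1})_q$ to $u_p$ for every $q$ and every $p\in\mathcal D(q)$.
3. Return $\bar w=\frac1B\sum_{j=0}^{B-1}w_j$.

Algorithm 2 uses these directions to minimize a quadratic model of $F$. As a safeguard, it also maintains a separate run of Nesterov's accelerated gradient method on $F$, started at $0$.

**Algorithm 2**

Set $\omega^0=0$. For cycles $t=0,1,\dots$:

1. Compute $\nabla F(\omega^t)$ and the slopes (2) by passes. Set $a=z=0$.
2. Repeat $K$ times:
   - Set $y=(a+\tau z)/(1+\tau)$ and compute $g=\nabla F(\omega^t)+H(\omega^t)y$ by two passes.
   - Set $\bar w=\text{Direction}(g)$.
   - Set $a\leftarrow y-\bar w/(2\nu)$ and $z\leftarrow(1-\tau)z+\tau y-(\tau/\mu)\bar w$.
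3. Advance the safeguard run by $K$ steps, computing its gradients by passes.
4. Let $\omega^{t+1}$ be the point with the least value of $F$ among $\omega^t$, $\omega^t+a$ and the safeguard iterate.

We write $\omega_T$ for the last point $\omega^t$ completed within $T$ iterations.

## 4 Analysis

### Assumption 1:

- $F$ is $\xi$-strongly convex. Its minimizer is denoted by $\omega^*$.

### Assumption 2:

- Each $f_i'$ is $\ell_i$-Lipschitz, and $\frac1n\sum_{i\in p}\ell_i\,x_i^Tx_i\preceq LI$ for every observation partition $p$.

### Assumption 3:

- Each $f_i'$ is differentiable at the single point $x_i\omega^*$.

Fang and Klabjan make Assumption 1. Their Lipschitz assumption amounts to $\ell_i\|x_i\|^2\le L$, which implies Assumption 2. Assumption 3 is additional and is used only in Theorem 2. It holds for the square and logistic losses.

Put $\kappa=L/\xi$. We also use a constant $\rho\in(0,L]$ with the following two properties.

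- We have $\frac1N\sum_i\ell_i(x_iv)^2\le\rho\|v\|^2$ whenever $v$ is supported on at most $\mathfrak b$ feature partitions.
- There are $\ell_i^-\ge0$ such that each $f_i(u)+\ell_i^-u^2/2$ is convex and $\frac1N\sum_i\ell_i^-x_i^Tx_i\preceq\rho I$.

The value $\rho=L$ always qualifies. The parameters of the algorithm are
$$\begin{gathered}B=\max\{2,\lceil P/\mathfrak d\rceil\},\qquad\frac1\eta=\max\Big\{L,\ \frac{24LB}{\mathfrak d},\ 10\sqrt{\frac{L\rho B^3}{\mathfrak d}}\Big\},\qquad\sigma=\frac1{\eta B^2},\\ \mu=\frac1{20}\min\Big\{1,\frac\xi{2\sigma}\Big\},\qquad\nu=10^4,\qquad\tau=\frac{\sqrt{\mu/2}}\nu,\qquad K=\lceil3/\tau\rceil.\end{gathered}\tag{3}$$
Write $F^*=F(\omega^*)$, $\Delta_0=F(0)-F^*$ and $\Lambda=\ln(2PQ)$. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Under Assumptions 1 and 2, for all $1\le\mathfrak b\le Q$ and $1\le\mathfrak d\le P$, we have $\omega_T\to\omega^*$ almost surely, and*
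$$\mathbb E[F(\omega_T)-F^*]\le C\Delta_0\exp\Big(-\frac{cT}{\Lambda\,\mathcal E\sqrt\kappa}\Big).$$

**Proof.** See Appendix D.

Theorem 1 comes from the safeguard and serves as a baseline. The next theorem is the main result.

**Theorem 2.** *Let Assumptions 1–3 hold, and put*
$$\Gamma=\frac Q{\mathfrak b}\left(\sqrt\kappa+\frac{P+\sqrt{\kappa P}+(\rho/L)^{1/4}P^{3/4}\sqrt\kappa}{\mathfrak d}\right).$$
*There is a finite deterministic $T_0$ such that for all $T\ge T_0$,*
$$\mathbb E[F(\omega_T)-F^*]\le8\Delta_0\exp\Big(-\frac{c\,(T-T_0)}{\Lambda\Gamma}\Big).$$
*For quadratic losses, $T_0=0$. If each $f_i''$ is $M_i$-Lipschitz and $M=\frac1N\sum_iM_i\|x_i\|^3$, one can take*
$$T_0=C\Lambda\,\mathcal E\sqrt\kappa\,\ln(1+CM^2\Delta_0/\xi^3).$$

**Proof.** See Appendices C and D.

The key step concerns the error in the estimates $u$. Multiplying an arbitrary error by the normalized data matrix can enlarge its squared norm by $L$. For the sampling error in $u$, the corresponding factor in our variance bound is only $L/P$. When $\mathfrak d\le P^{3/4}$, a logarithmic number of epochs therefore suffices to approximate $(H+\sigma I)^{-1}$ with $\sigma=O(L/\sqrt P)$. Acceleration needs $O(1+\sqrt{\sigma/\xi})$ such steps.

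### 4.1 Lower Bounds with Feature Sampling

We now allow any randomized algorithm in the model of Section 3. It may use unlimited memory and computation, and it may know all future draws. If $\kappa\ge2\sqrt P$ and $\rho=L$, then $\Gamma$ has the same order as
$$\Gamma_0=\frac Q{\mathfrak b}\sqrt\kappa\,\Big(1+\frac{P^{3/4}}{\mathfrak d}\Big).$$

**Theorem 3.** *Fix $P,Q,\mathfrak b,\mathfrak d,T$ and $\kappa\ge2\sqrt P$. For every algorithm there is a problem with quadratic losses, satisfying Assumptions 1–3 and with $\omega^*\ne0$, on which its output $\hat\omega$ after $T$ iterations obeys*
$$\mathbb E\|\hat\omega-\omega^*\|^2\ge c\,e^{-CT/\Gamma_0}\|\omega^*\|^2.$$

**Proof.** See Appendices E and F.

Since $\frac\xi2\|\omega-\omega^*\|^2\le F(\omega)-F^*\le\frac L2\|\omega-\omega^*\|^2$, the exponent in Theorem 2 is optimal up to $O(\Lambda)$. Theorem 3 uses some concave losses, as the assumptions of Fang and Klabjan permit. Feature sampling makes them unnecessary.

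**Theorem 4.** *Suppose in addition that $Q/\mathfrak b\ge30\ln(2P)$ and $\kappa\ge\sqrt{P\ln(2P)}$. For every algorithm there is a least-squares problem, satisfying Assumptions 1–3 and with $\omega^*\neq0$, on which*
$$\mathbb E\|\hat\omega-\omega^*\|^2\ge c\exp\Big(-\frac{C\,T\ln^{1/4}(2P)}{\Gamma_0}\Big)\|\omega^*\|^2.$$

**Proof.** See Appendices E and F.

In this construction every observation partition carries the same hard quadratic, together with a masking term of its own. The mask cancels when all relevant blocks of that partition are combined. Within a small fraction of an epoch, typically no partition has more than half of these blocks drawn. The masks are strong enough that averaging over all $P$ partitions then fails to remove them.

## 5 Comparison of Rates

Consider convex losses and $\mathfrak b=\mathfrak d=1$, with $L$ and $\rho$ as small as their definitions allow. Put $\kappa_r=L/(P\xi)$ and $\kappa_c=\rho/\xi$. The table lists epochs per digit, without logarithmic factors or the additive term $1$. The first row gives the most favorable form of the earlier bounds under uniform sampling. The last column takes $P=N\ge Q=d$, a common $\ell_i$, and entries of equal magnitude.

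| | General | Worst case | Dense, tall data |
|---|---|---|---|
| Accelerated saddle-point methods (Section 2) | $\sqrt{\kappa_r}+\sqrt{\kappa_c}$ | $\sqrt\kappa$ | $\sqrt{\kappa/d}$ |
| Theorem 2 | $\sqrt{\kappa_r}+(\kappa_r\kappa_c)^{1/4}$ | $\sqrt\kappa/P^{1/4}$ | $\sqrt\kappa/(Nd)^{1/4}$ |
| Lower bound (Theorem 4) | – | $\sqrt\kappa/P^{1/4}$ | – |

On dense, tall data the bound of Carmon et al. (2020) also gives $\sqrt{\kappa/d}$. The gain there is $(N/d)^{1/4}$.

### 5.1 Key Findings

If the individual losses may be non-convex, feature sampling is free up to a logarithm: the number $\mathfrak b\mathfrak d\,\Gamma_0$ of block products per digit does not depend on $\mathfrak b$. For convex losses it has a price. With $\mathfrak d=1$ and $\kappa\ge P$, the work rises from $Q\sqrt{P\kappa}$ at $\mathfrak b=Q$ to $QP^{3/4}\sqrt\kappa$ in the range of Theorem 4, up to logarithms.

The results have three limitations.

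- For non-quadratic losses, the faster rate is proved only after $T_0$ and under Assumption 3.
- The lower bounds concern the partition-level Assumption 2 with $\rho=L$, and their blocks grow with $T$. Large blocks are necessary, since an unrestricted algorithm can copy small ones.
- The absolute constants are not optimized, and we report no experiments.

## 6 Appendix

### A Problem Set-up

Fix a cycle and write $H=H(\omega^t)$. Let $A$ have rows $\sqrt{|s_i|/N}\,x_i$, let $A_p$ consist of the rows in partition $p$, and let $D=\operatorname{diag}(\operatorname{sign}s_i)$. Then $H=A^TDA$. Since $|s_i|\le\ell_i$ and $s_i\ge-\ell_i^-$,
$$\|A_p\|^2\le L/P,\qquad H\preceq LI,\qquad\|Aw\|^2\le w^THw+2\rho\|w\|^2,\qquad\|Av_G\|^2\le\rho\|v_G\|^2.\tag{4}$$
Here $v_G$ is the restriction of $v$ to a set $G$ of at most $\mathfrak b$ feature partitions. Assumption 2 also implies that $F$ is $L$-smooth.

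### B Notation

We write $\|w\|_H^2=w^THw$. If $H$ is positive definite, $\hat H$ is obtained from $H$ by replacing each eigenvalue $\lambda$ with $\hat\lambda=\max\{\lambda,\sigma\}$.

Sampling without replacement has at most the variance of sampling with replacement. Hence, for any vectors $y_1,\dots,y_P$,
$$\mathbb E\Big\|\frac P{\mathfrak d}\sum_{p\in\mathcal D}y_p-\sum_py_p\Big\|^2\le\frac P{\mathfrak d}\sum_p\|y_p\|^2.\tag{5}$$

### C Convergence on the Quadratic Model

**Lemma 1.** *Suppose $H\succeq\frac\xi2I$. There is a matrix $S\succ0$, independent of $g$, such that $\mu S^{-1}\preceq H\preceq2S^{-1}$ and the output of Algorithm 1 satisfies*
$$\mathbb E\bar w=Sg,\qquad\mathbb E\,\bar w^TS^{-1}\bar w\le\nu\,g^TSg.$$

**Proof.** *Sampling errors.* Let $u_j$ be the value of $u$ at the start of step $j$, with coordinate $i$ multiplied by $\sqrt{|s_i|/N}$. Define the errors $m_j$ and $n_j$ of the forward and transposed sweeps by
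$$u_j=Aw_j+\sum_{k=1}^jm_k,\qquad\hat g_j=A^TDu_j+n_j.$$
Thus $\hat g_j=Hw_j+\zeta_j$, where $\zeta_j=n_j+\sum_{k\le j}A^TDm_k$.

Condition on the past and on the feature draws of one sweep. The sets $G$ of feature partitions first drawn in its successive iterations partition the features, and each has size at most $\mathfrak b$. Their observation samples are independent and uniform. Hence $n_0,m_1,n_1,m_2,\dots$ is a martingale difference sequence. Apply (5) to each $G$, add the variances and use (4). Conditionally on the past,
$$\begin{aligned}\mathbb E\|m_j\|^2&\le\frac P{\mathfrak d}\sum_{G,p}\|A_p(v_j)_G\|^2\le B\rho\|v_j\|^2,\\ \mathbb E\|A^TDm_j\|^2&\le\frac P{\mathfrak d}\sum_{G,p}\|A_p^TD_pA_p(v_j)_G\|^2\le\frac{L\rho}{\mathfrak d}\|v_j\|^2,\\ \mathbb E\|n_j\|^2&\le\frac P{\mathfrak d}\sum_p\|A_p^TD_p(u_j)_p\|^2\le\frac L{\mathfrak d}\|u_j\|^2.\end{aligned}\tag{6}$$

Put $Z_j=(v_j,(\eta H)^{1/2}w_j)$ and $W=\max_{j<B}\mathbb E\|Z_j\|^2$, which is finite. Then $\mathbb E\|w_j\|^2\le B^2W$ and $\mathbb E\|w_j\|_H^2\le W/\eta$. By (4) and (6),
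$$\mathbb E\|u_j\|^2\le2\,\mathbb E\|Aw_j\|^2+2\sum_{k\le j}\mathbb E\|m_k\|^2\le(2/\eta+6\rho B^2)W.\tag{7}$$

*The recursion.* We have $w_{j+1}=(2I-\eta H)w_j-w_{j-1}+\eta(g-\zeta_j)$, with $w_{-1}=w_0=0$. For an eigenvalue $\lambda$ of $H$, write $\eta\lambda=4\sin^2(\theta/2)$ with $0<\theta\le\pi/3$. On its eigenspace,
$$w_j=\eta\sum_{k<j}U_{j-1-k}(g-\zeta_k),\qquad U_k=\frac{\sin(k+1)\theta}{\sin\theta}.$$
We have $|U_k|\le k+1$. Both $|U_k-U_{k-1}|$ and $\sqrt{\eta\lambda}\,|U_k|$ are at most $1/\cos(\theta/2)\le2/\sqrt3$. On this eigenspace the means are
$$\mathbb Ev_j=\eta U_{j-1}g,\qquad\mathbb Ew_j=\frac1\lambda\Big(1-\frac{\cos(j+\frac12)\theta}{\cos(\theta/2)}\Big)g.\tag{8}$$
For $j<B$, the square of the first coefficient is at most $\frac43\eta/\hat\lambda$. The second coefficient is bounded in absolute value by both $\eta B^2=1/\sigma$ and $(1+2/\sqrt3)/\lambda$. Summing over eigenspaces gives
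$$\|\mathbb EZ_j\|^2\le6\eta\,g^T\hat H^{-1}g.$$

Moreover, $Z_j-\mathbb EZ_j=-\eta\sum_{k<j}R_{j-1-k}\zeta_k$ for deterministic operators with $\|R_k\|^2\le3$. In this sum each $n_k$ has a coefficient of squared norm at most $3$, and each $A^TDm_k$ has one of squared norm at most $3B^2$. Martingale differences are orthogonal, so (6), (7) and (3) give
$$\mathbb E\|Z_j-\mathbb EZ_j\|^2\le3\eta^2B\,\frac L{\mathfrak d}\Big(\frac2\eta+7\rho B^2\Big)W\le\frac W2.$$
Therefore
$$W\le12\eta\,g^T\hat H^{-1}g.\tag{9}$$

*The mean of the output.* Averaging (8) gives $\mathbb E\bar w=Sg$, where $S$ is a function of $H$ whose eigenvalues satisfy
$$\lambda S(\lambda)=1-\frac{\sin B\theta}{B\sin\theta}=\frac1B\sum_{k=1-B,\,3-B,\dots,\,B-1}(1-\cos k\theta)\le2.$$
If $B\theta\le\pi$, use $1-\cos x\ge2x^2/\pi^2$ and $\theta^2\ge\eta\lambda$ to get
$$\lambda S(\lambda)\ge\frac{2(B^2-1)\theta^2}{3\pi^2}\ge\frac\lambda{20\sigma}.$$
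If $B\theta>\pi$, then $B\sin\theta\ge2$, so $\lambda S(\lambda)\ge1/2$. In both cases $S(\lambda)\ge1/(20\hat\lambda)$, which gives $\mu S^{-1}\preceq H\preceq2S^{-1}$. Finally, by convexity and (9),
$$\mathbb E\,\bar w^TS^{-1}\bar w\le20\,\mathbb E\,\bar w^T(H+\sigma I)\bar w\le\frac{40W}\eta\le480\,g^T\hat H^{-1}g\le9600\,g^TSg.\qquad\blacksquare$$

**Lemma 2.** *Suppose $H\succeq\frac\xi2I$, and let $a^*=-H^{-1}\nabla F(\omega^t)$. After step 2 of Algorithm 2,*
$$\mathbb E\|a-a^*\|_H^2\le\tfrac18\|a^*\|_H^2.$$

**Proof.** Use the inner product $\langle v,v'\rangle=v^TS^{-1}v'$ and its norm $|\cdot|$. By Lemma 1, the function $\phi(a)=\frac12\|a-a^*\|_H^2$ is $2$-smooth and $\mu$-strongly convex in this norm. Its gradient at $y$ is $G=Sg$, and we have $\mathbb E\bar w=G$ and $\mathbb E|\bar w|^2\le\nu|G|^2$.

For one repetition, with new points $a^+$ and $z^+$, smoothness gives
$$\mathbb E\phi(a^+)\le\phi(y)-\frac{|G|^2}{4\nu}.$$
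Since $\tau(z-y)=y-a$ and $\tau^2\nu/(2\mu)=1/(4\nu)$,
$$\frac\mu2\mathbb E|z^+-a^*|^2\le\frac\mu2\big[(1-\tau)|z-a^*|^2+\tau|y-a^*|^2\big]-\tau\langle G,y-a^*\rangle-(1-\tau)\langle G,y-a\rangle+\frac{|G|^2}{4\nu}.$$
Add the two inequalities, and use
$$\langle G,y-a^*\rangle\ge\phi(y)+\frac\mu2|y-a^*|^2,\qquad\langle G,y-a\rangle\ge\phi(y)-\phi(a).$$
It follows that $\phi(a)+\frac\mu2|z-a^*|^2$ contracts by $1-\tau$ in expectation. Its initial value is at most $2\phi(0)$, and $2(1-\tau)^K\le2e^{-3}<1/8$. ∎

### D Convergence with Feature Sampling

**Lemma 3.** *There is a number $\bar m\le CK\mathcal E\Lambda$ such that $t=\lfloor T/(5\bar m)\rfloor$ cycles are completed within $T$ iterations with probability at least $1-2^{-t}$. Moreover, $K\le C\sqrt\kappa$ and $K\mathcal E\le C\Gamma$.*

**Proof.** Assign nominal length $\lceil\mathcal E\ln(2PQ)\rceil$ to a pass and $\lceil(Q/\mathfrak b)\ln(2Q)\rceil$ to a sweep. By a union bound, any stretch of iterations of that length completes the operation with probability at least $1/2$. The ratio of actual to nominal length is thus stochastically dominated by a geometric variable $Y$ of mean $2$, and $\mathbb Ee^{Y/2}<5$.

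A cycle consists of $4K+4$ passes and $2K(B-1)$ sweeps. Let $\bar m$ be their total nominal length. Since $B\le2P/\mathfrak d$, we have $\bar m\le CK\mathcal E\Lambda$. By convexity, $\mathbb E\exp(\text{cycle length}/(2\bar m))\le5$. Cycle lengths are independent, so $t$ cycles exceed $5\bar mt$ iterations with probability at most $(5e^{-5/2})^t\le2^{-t}$.

Finally, $K\le C(1+\sqrt{\sigma/\xi})$ and $\sigma\le12L$, so $K\le C\sqrt\kappa$. By (3),
$$K\mathcal E\le\frac Q{\mathfrak b}KB\le C\frac Q{\mathfrak b}\Big(B+\frac1{\sqrt{\eta\xi}}\Big)\le C\Gamma.\qquad\blacksquare$$

#### Proof of Theorem 1

After $k$ steps, the accelerated gradient method has error at most $(1-\kappa^{-1/2})^k(\Delta_0+\frac\xi2\|\omega^*\|^2)$ (Nesterov, 2004, Section 2.2). Thus $\Delta_t=F(\omega^t)-F^*$ is non-increasing and always satisfies
$$\Delta_t\le2\Delta_0e^{-Kt/\sqrt\kappa}.\tag{10}$$
Every cycle ends almost surely, so $\omega_T\to\omega^*$ almost surely. With $t$ as in Lemma 3,
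$$\mathbb E[F(\omega_T)-F^*]\le\mathbb E\Delta_t+2^{-t}\Delta_0.\tag{11}$$
The stated bound follows from (10), $K\le C\sqrt\kappa$ and $\bar m\le CK\mathcal E\Lambda$. ∎

#### Proof of Theorem 2

By Assumption 3, $\nabla F$ is differentiable at $\omega^*$. Its derivative $H^*=\frac1N\sum_if_i''(x_i\omega^*)x_i^Tx_i$ satisfies $H^*\succeq\xi I$ by Assumption 1.

For $x_i\ne0$ and $\omega\ne\omega^*$ we have $|x_i(\omega-\omega^*)|\le\kappa h_i$, and $h_i\to0$ as $\omega\to\omega^*$. Hence $s_i\to f_i''(x_i\omega^*)$. So there is $r>0$ such that
$$\|H(\omega^*+e)-H^*\|\le\frac\xi{100},\qquad\|\nabla F(\omega^*+e)-H^*e\|\le\frac{\xi\|e\|}{100}\qquad\text{for }0<\|e\|\le r.\tag{12}$$
For quadratic losses we can take $r=\infty$. For Lipschitz second derivatives we can take $r=\xi/(200M)$, because $h_i\le\|x_i\|\|e\|$.

Condition on the start of a cycle with $0<\Delta_t\le\xi r^2/8$. Put $e=\omega^t-\omega^*$, $H=H(\omega^t)$ and $R=\sqrt{2\Delta_t}$. Then $\|e\|\le R/\sqrt\xi\le r/2$ and $H\succeq0.99\,\xi I$. Integrating (12) gives
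$$0.97\cdot\tfrac12\|e'\|_H^2\le F(\omega^*+e')-F^*\le1.03\cdot\tfrac12\|e'\|_H^2\qquad\text{for }\|e'\|\le r.\tag{13}$$
Since $e+a^*=H^{-1}(He-\nabla F(\omega^t))$, (12) yields $\|e+a^*\|_H\le0.021R$. With (13), this gives $\|a^*\|_H\le1.04R$. By Lemma 2, the variable $Y=\|a-a^*\|_H/R$ satisfies $(\mathbb EY^2)^{1/2}\le0.37$.

If $Y\le1$, then $\|e+a\|\le r$, so (13) gives
$$\Delta_{t+1}\le1.03\,(Y+0.021)^2\Delta_t.$$
If $Y>1$, the same inequality holds because $\Delta_{t+1}\le\Delta_t$. Hence the conditional mean of $\Delta_{t+1}$ is at most $\Delta_t/2$.

Put $\chi=\ln(1+16\Delta_0/(\xi r^2))$. By (10), this contraction applies to every cycle $t\ge t_0=\lceil\chi\sqrt\kappa/K\rceil$. Together with monotonicity, it gives $\mathbb E\Delta_t\le2^{t_0-t}\Delta_0$ for all $t$.

Set $T_0=5\bar m\chi\sqrt\kappa/K$, which is at most $C\Lambda\mathcal E\sqrt\kappa\,\chi$. For $t$ as in Lemma 3 we have $t-t_0\ge(T-T_0)/(5\bar m)-2$. Then (11) gives
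$$\mathbb E[F(\omega_T)-F^*]\le8\Delta_0\,2^{-(T-T_0)/(5\bar m)}.$$
Since $\bar m\le C\Lambda\Gamma$, the theorem follows. ∎

### E A General Lower Bound

The notation of this section and the next is independent of Appendices A–D. By rescaling the losses, we take $\xi=1$ and $L=\kappa$.

**The instances.** Let $\mathfrak h$ be a finite-dimensional Euclidean space, whose vectors we call *letters*. Fix a unit letter $\alpha$. Put $\mathcal F=\bigoplus_{j=0}^J\mathfrak h^{\otimes j}$, and let $\Omega$ be the unit vector at level $0$. The operator $\mathsf C(h)$ maps $x$ to $x\otimes h$ below level $J$ and vanishes on level $J$. For a unit letter $h$, put
$$\mathsf T(h)=2I-\mathsf C(h)-\mathsf C(h)^T,\qquad\text{so that}\qquad0\preceq\mathsf T(h)\preceq4I.$$

Each feature partition is a copy of $\mathcal F$. Each observation partition $p$ has three parts, described by positive semidefinite operators $M_p^0=I/P$, $M_p^+$ and $M_p^-$ on $\mathbb R^Q\otimes\mathcal F$. We require the following conditions.

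1. For each $p$, $\|M_p^0+M_p^++M_p^-\|\le\kappa/P$.
2. Each $(q',q)$ entry of $M_p^\pm$ is a multiple of $I$ plus $\mathsf C(h)+\mathsf C(h')^T$. We call $h$ the *letter of the entry*.
3. The operator $M=\sum_p(M_p^+-M_p^-)$ is positive semidefinite. For some unit vector $\mathbf u\in\mathbb R^Q$ and some $\gamma>0$, we have $M(\mathbf u\otimes x)=\gamma\,\mathbf u\otimes\mathsf T(\alpha)x$ for all $x$.

For $\iota\in\{0,+,-\}$, let $A_p^\iota=(M_p^\iota)^{1/2}$, with block columns $A_{pq}^\iota$. The observations of part $\iota$ are the rows of $\sqrt NA_p^\iota$. Parts $0$ and $+$ have loss $\frac12(\cdot-y_i)^2$, and part $-$ has its negative. The labels are $\sqrt NA_p^0(\mathbf u\otimes\Omega)$ in part $0$ and zero elsewhere. Then
$$F(\omega)=\tfrac12\|\omega-\mathbf u\otimes\Omega\|^2+\tfrac12\omega^TM\omega,$$
and Assumptions 1–3 hold. If every $M_p^-$ vanishes, we omit that part and obtain a least-squares problem.

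**Windows.** Given the draws, divide the $2T$ phases into $w\le2T$ consecutive *windows*. Let $\mathfrak h_t$ be the span of the letters of the $(q',q)$ entries of $M_p^\pm$, over all triples for which window $t$ contains a forward product at $(p,q)$ followed by a transposed product at $(p,q')$. The division is *admissible* if the projection of $\alpha$ onto each $\mathfrak h_t$ has squared norm at most $1/2$.

**Lemma 4.** *Suppose that conditions 1–3 hold for every depth $J$, with the same letters, and that an admissible division is assigned to every sequence of draws. Then, for every algorithm, some rotated direct sum of copies of the instance, with labels in one copy only, gives*
$$\mathbb E\|\hat\omega-\omega^*\|^2\ge\frac18\exp\Big(-\frac{8(\mathbb Ew+1)}{\sqrt\gamma}\Big)\|\omega^*\|^2.$$

**Proof.** Condition on the draws and on the algorithm's random seed.

*Subspaces that measure progress.* Set $\mathfrak h_t=\{0\}$ for $t=0$ and for $t>w$. Define orthogonal decompositions $\mathfrak h^{\otimes j}=\bigoplus_{t\ge0}V_{j,t}$ by $V_{0,0}=\mathbb R\Omega$, $V_{0,t}=\{0\}$ for $t>0$, and
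$$V_{j+1,t}=(V_{j,t}\otimes\mathfrak h_t)\oplus(V_{j,t-1}\otimes\mathfrak h_{t-1}^\perp).$$
The second summand is absent for $t=0$. Let $\mathcal K_t=\bigoplus_{j\le J}\bigoplus_{t'\le t}V_{j,t'}$. For every letter $h$, the recursion shows that
$$\mathsf C(h)^T\mathcal K_t\subseteq\mathcal K_t,\qquad\mathsf C(h)\mathcal K_{t-1}\subseteq\mathcal K_t,\qquad\text{and}\quad\mathsf C(h)\mathcal K_t\subseteq\mathcal K_t\ \text{ if }h\in\mathfrak h_t.\tag{14}$$

*The solution is far from $\mathcal K_w$.* The minimizer of the unrotated instance is $x^*=\mathbf u\otimes\sum_jc_j\alpha^{\otimes j}$, where
$$(1+2\gamma)c_j-\gamma(c_{j-1}+c_{j+1})=\mathbf 1_{\{j=0\}},\qquad c_{-1}=c_{J+1}=0.$$
These systems are finite sections of a bounded operator on $\ell^2$ that is bounded below by $I$. As $J\to\infty$, their solutions therefore converge in $\ell^2$ to a nonzero multiple of $(e^{-\vartheta j})_j$, where $2\cosh\vartheta=2+1/\gamma$. In particular, $\vartheta\le1/\sqrt\gamma$. Fix $J$, independently of the draws, so large that for every $l\le8T+4$ the levels $j\ge l$ carry at least a fraction $\frac12e^{-2l/\sqrt\gamma}$ of $\|x^*\|^2$.

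The squared norm of the projection of $\alpha^{\otimes j}$ onto $V_{j,t}$ is the probability that a certain Markov chain is at $t$ after $j$ steps. This chain starts at $0$. It moves from $t$ to $t+1$ with probability $\operatorname{dist}^2(\alpha,\mathfrak h_t)\ge1/2$, and otherwise stays put. Its mean time to reach $w+1$ is at most $2(w+1)$.

By Markov's inequality, for $j\ge4(w+1)$ at least half of the squared norm of $\alpha^{\otimes j}$ is orthogonal to $\mathcal K_w$. Hence
$$\operatorname{dist}^2(x^*,\mathbb R^Q\otimes\mathcal K_w)\ge\tfrac14e^{-8(w+1)/\sqrt\gamma}\|x^*\|^2.\tag{15}$$

*Random rotations.* Tensor all spaces with $\mathbb R^m$, the operators with $I_m$, and the labels with $e_1$, using the new number of observations as $N$. Apply independent Haar orthogonal maps to each feature partition and to each part of each observation partition. This preserves the assumptions and the form of the losses. In unrotated coordinates the minimizer is $x^*\otimes e_1$.

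We reveal the rotations only as needed. A submitted vector, or a block of the final output, is pulled back to unrotated coordinates. A label vector or an answer is computed in unrotated coordinates and then pushed forward. At each stage, the rotations are conditionally independent and uniform among the maps that agree with the pairs revealed so far.

Consequently, the component of a submitted vector orthogonal to the revealed subspace pulls back to a uniform direction in the unrotated orthogonal complement. We generate that direction by projecting a fresh standard Gaussian vector onto the complement. Each pulled-back vector then lies in the span of the earlier unrotated vectors in its space and one fresh Gaussian vector.

At most $4PQT+Q$ Gaussian vectors are needed. View them as matrices with $m$ columns, and let $\mathcal R\subseteq\mathbb R^m$ be the span of all their rows. The law of $\mathcal R$ is rotation invariant, and its dimension is bounded independently of $m$. For large $m$ we thus have $\mathbb E\operatorname{dist}^2(e_1,\mathcal R)\ge1/2$.

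We claim that during window $t$, modulo matrices whose rows lie in $\mathcal R$, the revealed unrotated vectors have the following form.

- In a feature partition, they lie in $\mathcal K_t\otimes e_1$.
- In part $\iota$ of observation partition $p$, they are sums of terms $A_{pq}^\iota x\otimes e_1$. In each term, either $x\in\mathcal K_{t-1}$, or $x\in\mathcal K_t$ and a forward product at $(p,q)$ has already occurred in window $t$.

These conditions define subspaces that increase with time. The labels satisfy them because $\Omega\in\mathcal K_0$. Pull-backs preserve them by the definition of $\mathcal R$, and forward products preserve them directly.

A transposed product at $(p,q')$ maps $A_{pq}^\iota x$ to $(M_p^\iota)_{q'q}x$. If $x\in\mathcal K_{t-1}$, this lies in $\mathcal K_t$ by (14). Otherwise the letter of the entry belongs to $\mathfrak h_t$, and (14) again applies. This proves the claim by induction.

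The unrotated output is therefore annihilated by the orthogonal projection onto $(\mathbb R^Q\otimes\mathcal K_w)^\perp\otimes\mathcal R^\perp$. So
$$\|\hat\omega-\omega^*\|^2\ge\operatorname{dist}^2(x^*,\mathbb R^Q\otimes\mathcal K_w)\,\operatorname{dist}^2(e_1,\mathcal R).$$
Use (15), take expectations, and apply Jensen's inequality to $w$. This proves the bound on average over the rotations, and hence for some fixed choice of them. ∎

### F Lower Bounds with Feature Sampling

We apply Lemma 4 to three instances. Condition 1 uses $\kappa\ge2$ in each of them.

#### Proof of Theorem 3

In both instances below, $\mathbf u$ is the first coordinate vector, and $M_p^\pm$ vanishes outside its $(1,1)$ entry.

*First instance.* Take $\mathfrak h=\mathbb R\alpha$ and
$$\gamma=\kappa/8,\qquad(M_p^+)_{11}=(\gamma/P)\,\mathsf T(\alpha),\qquad M_p^-=0.$$
Conditions 1–3 hold. Place a window boundary between the two phases of every iteration with $1\in\mathcal B$. Then every $\mathfrak h_t$ is $\{0\}$, and $\mathbb Ew\le1+T\mathfrak b/Q$. Lemma 4 bounds the relative squared error below by
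$$c\exp\Big(-\frac{CT\mathfrak b}{Q\sqrt\kappa}\Big).\tag{16}$$
This proves the theorem if $\mathfrak d\ge P^{3/4}/2$.

*Second instance.* Suppose $\mathfrak d<P^{3/4}/2$. Let $\mathfrak h$ have orthonormal basis $\epsilon_1,\dots,\epsilon_P$, and set $\alpha=P^{-1/2}\sum_p\epsilon_p$. With $\beta=\kappa/(12P)$, take
$$(M_p^+)_{11}=\beta\,\mathsf T(\epsilon_p),\qquad(M_p^-)_{11}=2\beta(1-P^{-1/2})I.$$
Condition 1 holds because $1/P+6\beta\le\kappa/P$. Conditions 2 and 3 hold with $\gamma=\beta\sqrt P=\kappa/(12\sqrt P)$.

Close a window whenever it contains $\lfloor P/(2\mathfrak d)\rfloor\ge P/(4\mathfrak d)$ iterations with $1\in\mathcal B$. Each $\mathfrak h_t$ is then spanned by at most $P/2$ basis letters, so the division is admissible. Moreover, $\mathbb Ew\le1+4T/\mathcal E$. Since $\gamma\ge1/6$, Lemma 4 gives the lower bound
$$c\exp\Big(-\frac{CTP^{1/4}}{\mathcal E\sqrt\kappa}\Big).$$
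In this case $\mathcal E\sqrt\kappa/P^{1/4}\ge\Gamma_0/2$, which proves the theorem. ∎

#### Proof of Theorem 4

Let $k=\lceil4\ln(2P)\rceil$, so that $k\le Q/\mathfrak b$. The operators $M_p^+$ will be supported on the first $k$ feature partitions, and $M_p^-=0$. On these partitions put $\mathbf u=k^{-1/2}(1,\dots,1)^T$ and $\Pi=I-\mathbf u\mathbf u^T$.

Let $\mathfrak h$ have an orthonormal basis consisting of $\alpha$ and letters $\epsilon_{pij}$, for $p\le P$ and $i,j\le k$. Let $\mathsf C_p$ be the $k\times k$ block matrix with entries $k^{-1/2}\mathsf C(\epsilon_{pij})$. By orthonormality, $\mathsf C_p^T\mathsf C_p$ is an orthogonal projection, so $\|\mathsf C_p\|\le1$. Set $\beta=\kappa/(8P)$, $\gamma=\beta\sqrt{P/k}$ and
$$M_p^+=\frac\gamma P\,\mathbf u\mathbf u^T\otimes\mathsf T(\alpha)+\beta\,(\Pi\otimes I)(2I+\mathsf C_p+\mathsf C_p^T)(\Pi\otimes I).$$
The two summands are positive semidefinite and act on orthogonal subspaces. Each has norm at most $\kappa/(2P)$. Conditions 1–3 follow. The letter of entry $(i,j)$ is
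$$h_{pij}=-\frac\gamma{Pk}\alpha+\frac\beta{\sqrt k}\sum_{i',j'}\Pi_{ii'}\Pi_{j'j}\,\epsilon_{pi'j'}.$$

*Admissibility.* Call a window *sparse* if, for every $p$, the set $S_p$ of indices $q\le k$ for which $(p,q)$ is drawn in that window has size at most $k/2$. In a sparse window, every $h\in\mathfrak h_t$ has the form $\sum_{p,i,j}(Z_p)_{ij}h_{pij}$, with $Z_p$ supported on $S_p\times S_p$.

A vector $z$ supported on $S_p$ satisfies $(\mathbf u^Tz)^2\le\frac12\|z\|^2\le\|\Pi z\|^2$. Applying this to the columns and then to the rows gives
$$|\mathbf u^TZ_p\mathbf u|\le\tfrac12\|Z_p\|_F\le\|\Pi Z_p\Pi\|_F.$$
By the Cauchy–Schwarz inequality and $\gamma^2/P=\beta^2/k$,
$$\langle h,\alpha\rangle^2=\frac{\gamma^2}{P^2}\Big(\sum_p\mathbf u^TZ_p\mathbf u\Big)^2\le\frac{\beta^2}k\sum_p\|\Pi Z_p\Pi\|_F^2=\|h\|^2-\langle h,\alpha\rangle^2.$$
So the projection of $\alpha$ onto $\mathfrak h_t$ has squared norm at most $1/2$.

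*Number of windows.* Extend a window one iteration at a time for as long as it stays sparse. Make the two phases of the first violating iteration into two separate windows, for which $\mathfrak h_t=\{0\}$. Then start again. This division is admissible. Call a sparse stretch together with its violating iteration a *run*. The runs are independent and identically distributed, and each contributes at most three windows.

Fix $p$, and let $Y$ count the blocks $(p,q)$ with $q\le k$ that are drawn in one iteration. Any $j$ given feature partitions all belong to $\mathcal B$ with probability at most $(\mathfrak b/Q)^j$. Since $k\mathfrak b/Q\le1$,
$$\mathbb Ee^Y\le1+\frac{\mathfrak d}P\Big[\Big(1+(e-1)\frac{\mathfrak b}Q\Big)^k-1\Big]\le1+\frac{5k}{\mathcal E}.$$

Put $l=\lfloor\mathcal E/20\rfloor$. Since $\mathcal E\ge Q/\mathfrak b>20$, we have $l\ge\mathcal E/40$. The total count for $p$ over $l$ iterations exceeds $k/2$ with probability at most $e^{k/4-k/2}\le1/(2P)$. By a union bound over $p$, a run is longer than $l$ with probability at least $1/2$. The expected number of runs that meet the first $T$ iterations is therefore at most $2\lceil T/l\rceil$, and so
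$$\mathbb Ew\le6+240\,T/\mathcal E.$$

By hypothesis, $\gamma=\kappa/(8\sqrt{Pk})$ is bounded below by an absolute constant. Lemma 4 bounds the relative squared error below by
$$c\exp\Big(-\frac{CT(Pk)^{1/4}}{\mathcal E\sqrt\kappa}\Big).$$
This proves the theorem when $\mathfrak d<P^{3/4}/2$. Otherwise it follows from (16), whose instance is also a least-squares problem. ∎
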